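# Variational Inference for Constrained Coverage Models Beyond the Factor $e/(e-1)$

Claude

*Autonomous unpublished manuscript*

## Abstract

Djolonga, Jegelka and Krause approximate the log-partition function of facility location and weighted coverage models within a factor $e/(e-1)$, over direct sums of uniform and regular matroids. We improve this factor at every positive temperature, and for every matroid. Our variational distributions retain a fraction $\lambda$ of the objective exactly. They remain tractable while a local interaction parameter $\Delta(\lambda F)$ is at most one, and they yield the factor $e/(e-1+\lambda)$ in randomized polynomial time. If no single item is worth more than $\beta$, one can take $\lambda=\min\{1,(\log 2)/\beta\}$. For $\Delta(F)\le1$ we obtain a fully polynomial randomized approximation scheme for the partition function itself. This threshold is sharp: for every $\delta>0$, approximating the log-partition function within some constant factor is NP-hard under the condition $\Delta(F)\le1+\delta$. Finally, we show that the best ratio attainable in polynomial time for large $\beta$ is $1-1/e+\Theta((\log\beta)/\beta)$, unless NP = RP.

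## 1 Introduction

Suppose that we place sensors in a water network, subject to a matroid constraint, and score each placement $X$ by the total weight $F(X)$ of the contamination events it detects. To express uncertainty about the best placement, we give $X$ probability proportional to $e^{F(X)}$. Likelihoods in this model depend on the normalizer $\mathcal Z$. Djolonga, Jegelka and Krause [1] compute an upper bound on $\log\mathcal Z$ that is within a factor $e/(e-1)\approx1.582$ of the truth, provided that the matroid is a direct sum of uniform and regular matroids.

No smaller constant can hold for all instances, because scaling up $F$ turns the problem into maximum coverage [13]. That argument, however, needs items of unbounded value. It does not apply to a large network in which each sensor has a moderate effect on the probability of a placement. We show that such models admit better guarantees, independently of their size. Our contributions are the following.

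- An $e/(e-1+\lambda)$ approximation of $\log\mathcal Z$ over every matroid (Theorem 3). If each item is worth at most $2$, the factor is below $1.32$. If each is worth at most $1$, it is below $1.13$. If each is worth at most $\log2$, we obtain a fully polynomial randomized approximation scheme (FPRAS) for $\mathcal Z$.
- A spectral gap bound for the down-up walk with an arbitrary objective on an arbitrary matroid (Theorem 2). Its condition marks the exact threshold for an FPRAS in terms of $\Delta$ (Theorem 5).
- Matching bounds, up to constant factors, on the possible gain over $1-1/e$ at low temperature (Theorems 4 and 6).

Unlike the method of [1], our algorithms are randomized.

**Related work.** Anari, Oveis Gharan and Vinzant [2] proved that basis generating polynomials are log-concave. Anari, Liu, Oveis Gharan and Vinzant [3] gave an FPRAS for modular objectives on any matroid. For non-modular objectives, Li, Jegelka and Sra [4] bound mixing times on uniform and partition matroids. Their bounds are exponential in a global measure of non-modularity, which can grow linearly with the rank even when all item values are small. Local conditions are known for unconstrained models [5] and for Ising models of fixed magnetization [6]. Chen and Liu [7] recently gave an FPRAS for the subset convolution of two log-concave measures, together with a sharp curvature condition for measures with downward closed support. Coverage models involve arbitrarily many overlapping factors in addition to the matroid.

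Our mixing proof uses the integrated Bochner method [8, 9]. Its reduction of the down-up walk to contractions of rank two appears in Chen and Liu [10] and the work discussed there. We add a rank-two inequality whose error involves only pairs of items present in the current base. The form of our factor resembles the curvature bound of Sviridenko, Vondrák and Ward [11], where the part treated exactly is modular. Our reductions adapt the mean-field gadgets of Galanis, Kalavasis and Kandiros [12] and the covering gadget of Feige [13].

## 2 Background — coverage, matroids and entropy

Let $V=\{1,\dots,n\}$ and $c=1-1/e$. Logarithms are natural. For $\theta\in\mathbb R^n$ we write $\theta(X)=\sum_{i\in X}\theta_i$.

**Coverage.** A weighted coverage function has the form
$$F(X)=\sum_{u=1}^m w_u\,[\![X\cap U_u\ne\emptyset]\!],\qquad w_u>0,\quad U_u\subseteq V.$$
A facility location function $\sum_j\max_{i\in X}w_{ij}$ takes this form when each maximum is split into its at most $n$ level sets. Throughout, $\beta>0$ is an upper bound on $\max_iF(\{i\})$. We use the concave and multilinear extensions
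$$\hat f(\mu)=\sum_uw_u\min\{1,\mu(U_u)\},\qquad \tilde f(\mu)=\sum_uw_u\Big(1-\prod_{i\in U_u}(1-\mu_i)\Big).$$

**Matroids.** Let $\mathcal M$ be the set of bases of a matroid of rank $r\ge1$ on $V$, given by an independence oracle. Any two bases are connected by single exchanges. In a matroid of rank two, the non-loops split into parallel classes, and the bases are the pairs from different classes. If $\mu$ lies in the base polytope and $h\in\mathbb R^n$, pipage rounding [14] gives a base $X$ with
$$F(X)+h(X)\ge\tilde f(\mu)+h^\top\mu. \tag{1}$$

**Theorem 1** ([2]). *For every matroid, the polynomial $\sum_{X\in\mathcal M}\prod_{i\in X}x_i$ is log-concave on the positive orthant.*

**Entropy.** For any function $G$ and any distribution $\mathbb Q$ on $\mathcal M$,
$$\mathbb E_{\mathbb Q}[G]+\mathbb H[\mathbb Q]\le\log\sum_{X\in\mathcal M}e^{G(X)}, \tag{2}$$
with equality exactly when $\mathbb Q\propto e^G$.

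Running times count arithmetic operations, including $\exp$ and $\log$, and oracle calls. Randomized estimates are correct with probability at least $3/4$, which can be amplified by taking medians.

## 3 The problem and the approach

Given a coverage function $F$ and a modular term $h\in\mathbb R^n$, define
$$\mathcal Z(t)=\sum_{X\in\mathcal M}\exp\big(tF(X)+h(X)\big),\qquad \mathcal Z=\mathcal Z(1).$$
The guarantee in [1] concerns $h=0$. It is obtained by replacing all of $F$ by a modular upper bound. We keep $\lambda F$ in the variational distribution and bound only the remainder.

The following parameter determines how much we can keep. For $G:2^V\to\mathbb R$, a base $X$ and distinct $a,b\in X$, let
$$K^G_{ab}(X)=G(X-a)+G(X-b)-G(X)-G(X-a-b).$$

**Definition 1.** *The interaction strength of $G$ is*
$$\Delta(G)=\max_{X\in\mathcal M}\ \max_{a\in X}\ \sum_{b\in X-a}\big(e^{|K^G_{ab}(X)|}-1\big).$$
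*A number $\lambda\in[0,1]$ is admissible if $\Delta(\lambda F)\le1$.*

Modular terms do not affect $\Delta$. For a coverage function,
$$K^F_{ab}(X)=\sum_{u:\ X\cap U_u=\{a,b\}}w_u. \tag{3}$$
Hence $\sum_bK^F_{ab}(X)\le\beta$. Since $e^x-1$ is superadditive on $[0,\infty)$, we get $\Delta(\lambda F)\le e^{\lambda\beta}-1$. Therefore
$$\lambda=\min\{1,(\log2)/\beta\}\quad\text{is always admissible.} \tag{4}$$
Another checkable condition follows from $K^F_{ab}(X)\le F(\{a\})+F(\{b\})-F(\{a,b\})$. After this substitution, the maximum over bases containing $a$ is found by the greedy algorithm. Our algorithms take an admissible $\lambda$ as input.

Two things need to be shown. The enlarged variational family must be tractable (Section 4). It must also satisfy a correlation gap inequality, although its members need not be negatively associated (Section 5). All proofs are in the appendix.

## 4 Tractable interacting distributions over matroid bases

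The *down-up walk* for a distribution $\nu$ on $\mathcal M$ removes a uniformly random element from the current base. It then completes the remaining set $T$ to a base $T+a$, chosen with probability proportional to $\nu(T+a)$.

**Theorem 2.** *For every matroid of rank $r$ and every $G:2^V\to\mathbb R$, the down-up walk for $\nu\propto e^G$ has spectral gap at least $(1-\Delta(G))/r$.*

Submodularity is not needed here, and for modular $G$ we recover the gap $1/r$ of [3]. For coverage functions we can also handle the boundary case $\Delta=1$.

**Proposition 1.** *Let $\lambda$ be admissible, let $\theta\in\mathbb R^n$, and let $\mathbb Q(X)\propto\exp(\lambda F(X)+\theta(X))$ on $\mathcal M$. We can sample from $\mathbb Q$ within total variation distance $\delta$ in time $\mathrm{poly}(n,m,\log(1/\delta))$. We can estimate the logarithm of its normalizer within $\pm\varepsilon$ in time $\mathrm{poly}(n,m,1/\varepsilon)$.*

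## 5 Inference using partially linearized bounds

For $y$ in the box $B=\prod_u[0,w_u]$, define
$$\ell_y(X)=\sum_u\big(w_u-y_u+y_u|X\cap U_u|\big).$$
Comparing term by term shows that $\ell_y\ge F$. For $\lambda,s\in[0,1]$, put
$$\mathcal R_{\lambda,s}(y)=\log\sum_{X\in\mathcal M}\exp\big(\lambda F(X)+s\ell_y(X)+h(X)\big),$$
and let $\mathbb Q_y$ be the distribution proportional to the summands. The function $\mathcal R_{\lambda,s}$ is convex. For every $y\in B$ we have
$$\log\mathcal Z(\lambda+s)\le\mathcal R_{\lambda,s}(y),\qquad \mathcal L(y):=\mathbb E_{\mathbb Q_y}[F+h]+\mathbb H[\mathbb Q_y]\le\log\mathcal Z. \tag{5}$$
For $\lambda=0$ and $s=1$, minimizing over $y$ gives the relaxed bound of [1, Eq. (10)].

To connect the two sides, we show that retaining part of $F$ can only increase the expected coverage at given marginals.

**Proposition 2.** *Let $\lambda\ge0$ and $\theta\in\mathbb R^n$, and let $\mathbb Q\propto\exp(\lambda F+\theta)$ on $\mathcal M$ have marginals $\mu$. Then*
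$$\mathbb E_{\mathbb Q}[F]\ge\sum_uw_u\big(1-e^{-\mu(U_u)}\big)\ge c\,\hat f(\mu).$$

We can now state the main result.

**Theorem 3.** *Let $F$ be a facility location or weighted coverage function, and let $\mathcal M$ be the bases of any matroid. Let $\lambda\in(0,1]$ be admissible, and put*
$$s=c(1-\lambda),\qquad\kappa=\lambda+s=1-\frac{1-\lambda}{e}.$$

*(i) For every $h\in\mathbb R^n$, each minimizer $y^*$ of $\mathcal R=\mathcal R_{\lambda,s}$ over $B$ satisfies*
$$\log\mathcal Z(\kappa)\le\mathcal R(y^*)\le\mathcal L(y^*)\le\log\mathcal Z.$$
*A number in $[\log\mathcal Z(\kappa)-\varepsilon,\ \log\mathcal Z+\varepsilon]$ can be computed in randomized time $\mathrm{poly}(n,m,1/\lambda,1/\varepsilon)$.*

*(ii) If $h\ge0$, then*
$$\mathcal L(y^*)\le\log\mathcal Z\le\frac{\mathcal R(y^*)}{\kappa}\le\frac{e}{e-1+\lambda}\,\mathcal L(y^*).$$
*A number in $[(\kappa-\varepsilon)\log\mathcal Z,\ (1+\varepsilon)\log\mathcal Z]$ can be computed in randomized time $\mathrm{poly}(n,m,1/\varepsilon)$.*

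*(iii) If $\Delta(F)\le1$, then $\mathcal Z$ has an FPRAS for every $h$, and the model can be sampled approximately in polynomial time.*

Part (ii) strengthens [1, Theorem 4], whose factor corresponds to $\lambda=0$. Part (i) shows that the whole loss is a rescaling of $F$, with none in the entropy or the modular term. The approximation also remains certifiable. For $h\ge0$, every $y\in B$ gives $\mathcal L(y)\le\log\mathcal Z\le\mathcal R(y)/\kappa$. Both ends can be estimated by Proposition 1, because $\mathcal L(y)=\mathcal R(y)+\mathbb E_{\mathbb Q_y}[(1-\lambda)F-s\ell_y]$.

**The low temperature case.** With the choice (4), the gain $\kappa-c$ is of order $1/\beta$ for large $\beta$. For the multiplicative guarantee we can gain a further logarithm. Small marginals force large entropy, while large marginals improve the rounding bound (1).

**Theorem 4.** *If $h\ge0$ and $\beta\ge1$, then for every matroid*
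$$\log\mathcal Z\le\min_{y\in B}\mathcal R_{0,1}(y)\le\Big(1-\frac1e+\frac{\log\beta}{80\beta}\Big)^{-1}\log\mathcal Z.$$
*A number satisfying these bounds up to $\pm\varepsilon\log\mathcal Z$ can be computed in randomized time $\mathrm{poly}(n,m,1/\varepsilon)$.*

## 6 Limits of approximation

The constant $1$ in Theorem 3(iii) cannot be increased unless NP = RP, even if we ask only for an approximation scheme for $\log\mathcal Z$.

**Theorem 5.** *For every $\delta>0$ there is $\eta>0$ such that approximating $\log\mathcal Z$ within a factor $1+\eta$ is NP-hard for coverage functions with $\Delta(F)\le1+\delta$. This holds for laminar matroids and $h=0$.*

The gain in Theorem 4 is of the optimal order.

**Theorem 6.** *There is a constant $C$ such that, for every sufficiently large integer $\beta$, it is NP-hard to compute a number between $(1-1/e+C(\log\beta)/\beta)\log\mathcal Z$ and $\log\mathcal Z$ for coverage functions with $\max_iF(\{i\})\le\beta$. This holds for partition matroids and $h=0$.*

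## 7 Conclusion

For coverage models, the factor $e/(e-1)$ is optimal only in the limit of zero temperature. Keeping part of the interaction in the variational distribution improves it on every matroid, and gives an FPRAS up to the sharp threshold $\Delta=1$. We have not determined the optimal factor at intermediate temperatures. We also leave open whether Theorem 3(i) has an analogue for all monotone submodular functions on all matroids.

## A Proofs

### Proof of Theorem 2

Let $P$ be the transition operator of the walk and let $L=r(I-P)$. Draw $X\sim\nu$ and order it uniformly at random as $(x_1,\dots,x_r)$. For $f:\mathcal M\to\mathbb R$, set
$$g_j=f(X)-\mathbb E[f(X)\mid x_i,\ i\ne j].$$
Then $Lf(X)=\sum_jg_j$ and $\langle f,Lf\rangle_\nu=\sum_j\mathbb E g_j^2$. We claim that for $j\ne l$, with $K=K^G_{x_jx_l}(X)$,
$$\mathbb E[g_jg_l]\ge-\tfrac12\,\mathbb E\big[(e^{|K|}-1)(g_j^2+g_l^2)\big]. \tag{6}$$

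To prove this, condition on the other $r-2$ coordinates. Call their set $S$, and write $a=x_j$ and $b=x_l$. The contraction by $S$ has rank two. For each of its non-loops $i$, put $z_i=e^{G(S+i)}$. By the definition of $K$, the conditional law of $(a,b)$ is proportional to $z_az_be^{-K}$ on pairs from different parallel classes.

This law is symmetric, so one function $\phi$ satisfies both $\mathbb E[f\mid a]=\phi(a)$ and $\mathbb E[f\mid b]=\phi(b)$. Subtracting a constant from $f$ does not change $g_j$ or $g_l$, so we may assume $\sum_iz_i\phi(i)=0$. Then $\mathbb E[e^K\phi(a)\phi(b)]$ is a positive multiple of
$$\Big(\sum_iz_i\phi(i)\Big)^2-\sum_{\text{classes }C}\Big(\sum_{i\in C}z_i\phi(i)\Big)^2\le0. \tag{7}$$

Let $\rho=f-\phi(a)-\phi(b)$, so that $g_j=\rho+\phi(a)$ and $g_l=\rho+\phi(b)$. The relations $\mathbb E[g_j\phi(b)]=\mathbb E[g_l\phi(a)]=0$ give
$$\mathbb E[\rho\,\phi(a)]=\mathbb E[\rho\,\phi(b)]=-\mathbb E[\phi(a)\phi(b)].$$
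Together with (7), this yields
$$\mathbb E[g_jg_l]=\mathbb E\big[\rho^2-\phi(a)\phi(b)\big]\ge\mathbb E\big[\rho^2+(e^K-1)\phi(a)\phi(b)\big].$$
Put $p=(g_j+g_l)/2$ and $d=(g_j-g_l)/2$. Then $\phi(a)\phi(b)=(p-\rho)^2-d^2$, and the last integrand equals
$$e^K\big(\rho-(1-e^{-K})p\big)^2+(1-e^{-K})p^2-(e^K-1)d^2.$$
This is at least $-(e^{|K|}-1)(p^2+d^2)$. Since $p^2+d^2=(g_j^2+g_l^2)/2$, averaging over the conditioning proves (6).

Summing (6) over ordered pairs gives
$$\|Lf\|_\nu^2\ge\sum_j\mathbb E\Big[g_j^2\Big(1-\sum_{l\ne j}\big(e^{|K^G_{x_jx_l}(X)|}-1\big)\Big)\Big]\ge(1-\Delta(G))\,\langle f,Lf\rangle_\nu.$$
The operator $L$ is self-adjoint and positive semidefinite, so each of its nonzero eigenvalues is at least $1-\Delta(G)$. Its kernel consists of the constants, because the bases are connected by exchanges. ∎

### Removing terms that are modular on the bases

Call a term $u$ *active* if some base meets $U_u$ in exactly two elements.

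**Lemma 1.** *In polynomial time, all inactive terms can be moved from $F$ into the modular term. This preserves the model and $\Delta(\lambda F)$, and decreases neither $h$ nor $\mathcal Z(t)$ for $t\le1$. If $\lambda$ is admissible, every active term has $\lambda w_u\le\log2$.*

*Proof.* By exchange connectivity, $|X\cap U_u|$ takes every integer value from $r-\operatorname{rank}(V\setminus U_u)$ to $\operatorname{rank}(U_u)$ as $X$ ranges over the bases. Thus activity can be tested. For an inactive term, this count is either always at most one or always at least three. On bases, the term then equals $w_u|X\cap U_u|$ or $w_u|X|/r$, respectively. Both are non-negative modular functions.

By (3), inactive terms contribute nothing to $\Delta$, and an active term satisfies $e^{\lambda w_u}-1\le\Delta(\lambda F)\le1$. ∎

### Proof of Proposition 1

*Sampling.* By Lemma 1 we may absorb the inactive terms into $\theta$, so that $0\le\lambda F\le m\log2$. Let $\tau=1/(m+1)$ and
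$$\nu\propto\exp\big((1-\tau)\lambda F+\theta\big).$$
Convexity of the exponential gives $\Delta((1-\tau)\lambda F)\le1-\tau$. By Theorem 2, the walk for $\nu$ has gap at least $\tau/r$. Its transition operator is positive semidefinite, since its quadratic form is an average of squared norms of conditional expectations.

Start from a base $X_0$ maximizing $\theta$, found greedily. Then $\nu(X_0)\ge2^{-n-m}$, so the total variation distance after $T$ steps is at most $2^{(n+m)/2}e^{-T\tau/r}$. Accept a sample $X$ with probability $\frac12e^{\tau\lambda F(X)}\in[\frac12,1]$. This turns samples from $\nu$ into samples from $\mathbb Q$. It suffices to make $O(\log(1/\delta))$ trials whose sampling errors sum to at most $\delta/2$.

*Counting.* We use self-reduction [15]. Conditioning on $I\subseteq X$ gives a coverage model on the contraction by $I$, whose terms are those with $U_u\cap I=\emptyset$. By (3), $\lambda$ remains admissible.

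Build a base one element at a time. At each step, estimate all conditional marginals of the remaining elements by sampling, and add the element with the largest estimate. The largest true marginal is at least $1/n$, so polynomially many samples determine the logarithm of the chosen marginal within $\varepsilon/r$. For the final base $X$, the product of these marginals is $\mathbb Q(X)$. The log-normalizer equals $\lambda F(X)+\theta(X)-\log\mathbb Q(X)$. ∎

### Proof of Proposition 2

Let $\mathbb Q_0$ maximize entropy among distributions on $\mathcal M$ with marginals $\mu$. Since $\mathbb Q$ is feasible and has full support, $\mathbb Q_0$ has full support. Lagrange multipliers then give $\mathbb Q_0(X)\propto\prod_{i\in X}z_i$ for some positive $z$.

By Theorem 1, $g(x)=\mathbb E_{\mathbb Q_0}\prod_{i\in X}x_i$ is log-concave. It has $g(\mathbf 1)=1$ and $\nabla g(\mathbf 1)=\mu$. The tangent inequality for $\log g$ and continuity give
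$$g(x)\le\exp\big(\mu^\top(x-\mathbf 1)\big)\qquad\text{for all }x\ge0. \tag{8}$$
Taking for $x$ the indicator vector of $V\setminus U_u$ shows that $\mathbb Q_0(X\cap U_u=\emptyset)\le e^{-\mu(U_u)}$. So the first inequality of the proposition holds for $\mathbb Q_0$.

Next apply (2) with $G=\lambda F+\theta$. The modular terms cancel because the marginals agree, and we obtain
$$\lambda\mathbb E_{\mathbb Q}[F]+\mathbb H[\mathbb Q]\ge\lambda\mathbb E_{\mathbb Q_0}[F]+\mathbb H[\mathbb Q_0]\ge\lambda\mathbb E_{\mathbb Q_0}[F]+\mathbb H[\mathbb Q].$$
If $\lambda>0$, this gives $\mathbb E_{\mathbb Q}[F]\ge\mathbb E_{\mathbb Q_0}[F]$. If $\lambda=0$, it gives $\mathbb Q=\mathbb Q_0$ by uniqueness of the entropy maximizer.

The second inequality follows from $1-e^{-x}\ge c\min\{1,x\}$ for $x\ge0$. ∎

### Minimizing the bound

**Lemma 2.** *Let $y^*$ minimize $\mathcal R=\mathcal R_{\lambda,s}$ over $B$, and let $\mathbb Q=\mathbb Q_{y^*}$ have marginals $\mu$. Then*
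$$\mathcal R(y^*)=\lambda\mathbb E_{\mathbb Q}[F]+s\hat f(\mu)+h^\top\mu+\mathbb H[\mathbb Q]. \tag{9}$$
*Suppose further that $\lambda$ is admissible and all terms are active. If $\lambda>0$, then $\mathcal R(y^*)$ can be estimated within $\pm\varepsilon$ in time $\mathrm{poly}(n,m,1/\lambda,1/\varepsilon)$. If $h\ge0$, it can be estimated within $\pm\varepsilon\log\mathcal Z$ in time $\mathrm{poly}(n,m,1/\varepsilon)$.*

*Proof.* We have
$$\partial\mathcal R/\partial y_u=s\big(\mathbb E_{\mathbb Q_y}|X\cap U_u|-1\big).$$
If $s>0$, optimality forces $y^*_u=0$ when $\mu(U_u)>1$, and $y_u^*=w_u$ when $\mu(U_u)<1$. Hence $s\,\mathbb E_{\mathbb Q}[\ell_{y^*}]=s\hat f(\mu)$, which also holds for $s=0$. The equality case of (2) now gives (9).

For the algorithm, the case $m=0$ is Proposition 1. Otherwise let $W=\sum_uw_u$, and let $\xi$ be the desired additive error. Each $\mathbb Q_y$ is covered by Proposition 1, since $\ell_y$ is modular up to a constant. Sampling therefore gives gradient estimates whose entries are bounded by $n$ in absolute value and have error at most $\xi/(3W)$.

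The box $B$ has diameter at most $W$ in both the $\ell_1$ and $\ell_2$ norms. Run $T$ steps of projected gradient descent with step size $W/(n\sqrt{mT})$, using enough samples that all estimates are accurate with high probability. The standard regret bound and convexity show that the average iterate $\bar y$ satisfies
$$\mathcal R(\bar y)-\mathcal R(y^*)\le Wn\sqrt{m/T}+\xi/3.$$
Take $T=\lceil9mn^2W^2/\xi^2\rceil$, and estimate $\mathcal R(\bar y)$ within $\xi/3$ by Proposition 1. The total time is $\mathrm{poly}(n,m,1/\xi,W/\xi)$.

For the first claim, take $\xi=\varepsilon$ and use $W\le m/\lambda$ from Lemma 1. For the second, we may assume that there are at least two bases. Then $\log\mathcal Z\ge\log2$. Also $\log\mathcal Z\ge w_u$ for each $u$, since some base meets $U_u$. So we may take $\xi=\varepsilon\max\{W/m,\log2\}$. ∎

### Proof of Theorem 3

Let $\mathbb Q=\mathbb Q_{y^*}$ have marginals $\mu$. Proposition 2 gives
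$$s\hat f(\mu)=(1-\lambda)\,c\hat f(\mu)\le(1-\lambda)\,\mathbb E_{\mathbb Q}[F].$$
Substituting into (9) yields $\mathcal R(y^*)\le\mathcal L(y^*)$. The other inequalities in (i) are (5).

If $h\ge0$, subadditivity of $x\mapsto x^\kappa$ gives
$$\mathcal Z^\kappa\le\sum_{X\in\mathcal M}e^{\kappa F(X)+\kappa h(X)}\le\mathcal Z(\kappa).$$
Together with (i) and $1/\kappa=e/(e-1+\lambda)$, this proves the inequalities in (ii).

For the algorithms, apply Lemma 1 and then Lemma 2. Lemma 1 preserves $\mathcal Z$ and decreases neither $h$ nor $\mathcal Z(\kappa)$, so the guarantees for the reduced model imply those for the original one. Part (iii) is Proposition 1 with $\lambda=1$ and $\theta=h$. ∎

### Proof of Theorem 4

The first inequality is (5). Let $\mathbb Q$ and $\mu$ be as in Lemma 2 with $\lambda=0$ and $s=1$, and write $H=\mathbb H[\mathbb Q]$. By (9),
$$\min_B\mathcal R_{0,1}=\hat f(\mu)+h^\top\mu+H. \tag{10}$$
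For each term, set
$$x_u=\mu(U_u),\qquad \pi_u=\prod_{i\in U_u}(1-\mu_i),\qquad H_u=\sum_{i\in U_u}\mu_i\log(1/\mu_i).$$

Here $\mathbb Q=\mathbb Q_0$, so (8) applies. Evaluate it at the vector equal to $1/\mu_i$ on a base $X$ and zero elsewhere. Since $\mu(V)=r$, this gives $\mathbb Q(X)\le\prod_{i\in X}\mu_i$. We recover the entropy bound of [2], and hence
$$H\ge\sum_i\mu_i\log(1/\mu_i)\ge\frac1\beta\sum_uw_uH_u. \tag{11}$$

Proposition 2 with (2), and the rounding bound (1), give respectively
$$\log\mathcal Z\ge\sum_uw_u(1-e^{-x_u})+h^\top\mu+H,\qquad \log\mathcal Z\ge\sum_uw_u(1-\pi_u)+h^\top\mu.$$
Combine these with weights $3/4$ and $1/4$, and apply (11) to the portion $H/20$ of the entropy. We obtain
$$\log\mathcal Z\ge\sum_uw_u\big(1-e^{-x_u}+d_u\big)+h^\top\mu+0.7H,\qquad d_u=\frac{e^{-x_u}-\pi_u}{4}+\frac{H_u}{20\beta}. \tag{12}$$
Both parts of $d_u$ are non-negative, since $\pi_u\le\exp(-x_u-\frac12\sum_{i\in U_u}\mu_i^2)$.

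Let $\gamma=(\log\beta)/(80\beta)$, so that $c+\gamma<0.64$. We claim that
$$1-e^{-x_u}+d_u\ge(c+\gamma)\min\{1,x_u\}.$$
There are three cases.

- If $x_u\ge2$, then $1-e^{-x_u}>0.86$.
- If $\mu_i\le\beta^{-1/4}$ for all $i\in U_u$, then $H_u\ge x_u(\log\beta)/4$, so $d_u\ge\gamma x_u$.
- Otherwise $x_u<2$ and some $i\in U_u$ has $\mu_i^2>\beta^{-1/2}$. By concavity and $\log\beta\le\sqrt\beta$,
$$d_u\ge\frac{e^{-2}}4\Big(1-e^{-1/(2\sqrt\beta)}\Big)\ge\frac{e^{-2}(1-e^{-1/2})}{4\sqrt\beta}\ge\frac1{80\sqrt\beta}\ge\gamma.$$

In the last two cases the claim follows from $1-e^{-x_u}\ge c\min\{1,x_u\}$. Since $h^\top\mu\ge0$ and $H\ge0$, comparing (12) with (10) proves the second inequality. The algorithm follows from Lemmas 1 and 2, as $\beta$ still bounds the item values after inactive terms are removed. ∎

### Proof of Theorem 5

There is $\gamma>0$ such that estimating the maximum cut of a cubic graph on $p$ vertices within $\pm\gamma p$ is NP-hard [16]. Given such a graph and a large integer constant $t$, set
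$$D=t^3,\quad k=t^4,\quad N=t^5,\quad w=\frac1{k-D}+\frac1{N-k-D},\quad w'=t^{-5}.$$

*Construction.* For each vertex $v$, create two classes $V_v^+$ and $V_v^-$ of $N$ items each. A base contains exactly $2k$ items of $V_v^+\cup V_v^-$, with at most $k+D$ from either class. These are the bases of a laminar matroid. We write $|X\cap V_v^\pm|=k\pm z_v$, where $|z_v|\le D$.

Every coverage set is a pair. For each vertex $v$, include all pairs between $V_v^+$ and $V_v^-$, with weight $w$. For each edge $vv'$ and each sign $\sigma$, include all pairs between $V_v^\sigma$ and $V_{v'}^\sigma$, with weight $w'$. By (3),
$$\Delta(F)\le(k+D)\big(e^w-1+3(e^{w'}-1)\big)=1+O(1/t).$$

*The partition function.* Selecting $x$ and $x'$ items from two classes covers $N(x+x')-xx'$ of the pairs between them. Hence, for an explicit $C_0$,
$$\mathcal Z=e^{C_0}\sum_{z\in\{-D,\dots,D\}^p}\exp\Big(\sum_vq(z_v)-2w'\sum_{\text{edges }vv'}z_vz_{v'}\Big),$$
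where
$$q(z)=\log\binom N{k+z}+\log\binom N{k-z}+wz^2.$$
For $k-D\le x\le k+D$, the second difference of $\log\binom Nx$ is
$$-\log\Big(1+\frac1x\Big)-\log\Big(1+\frac1{N-x}\Big)\ge-w.$$
The second difference of $wz^2$ is $2w$, so the even function $q$ is convex on $\{-D,\dots,D\}$. The exponent is therefore convex in each coordinate, and it attains its maximum on $\{-D,D\}^p$.

Let $\mathrm{MC}$ be the size of a maximum cut. Since $w'D^2=t$ and there are $3p/2$ edges, the maximum exponent is $p\,q(D)-3tp+4t\,\mathrm{MC}$. So for an explicit $C_1$,
$$0\le\log\mathcal Z-C_1-4t\,\mathrm{MC}\le p\log(2D+1).$$

Fix $t$ so large that $\Delta(F)\le1+\delta$ and $\log(2D+1)\le2t\gamma$. For this $t$, we have $\log\mathcal Z\le C_2p$ with a constant $C_2$. An approximation of $\log\mathcal Z$ within a factor $1+2t\gamma/C_2$ thus determines $\mathrm{MC}$ within $\pm\gamma p$. ∎

### Proof of Theorem 6

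A projection game consists of a bipartite graph, left and right alphabets $\Sigma$ and $\Sigma'$, and a map $\pi_e:\Sigma\to\Sigma'$ for each edge $e$. An edge is satisfied if $\pi_e$ maps the label of its left end to that of its right end. The value of the game is the largest fraction of edges that a labeling satisfies.

We use the following consequence of the PCP theorem and parallel repetition [13, 17]. There is a constant $C_0$ such that, for each fixed $\delta\in(0,1/2)$, distinguishing value $1$ from value at most $\delta$ is NP-hard for biregular games with alphabets of size at most $\delta^{-C_0}$. Take $\delta=\beta^{-3}$, and let $k$ be the number of left vertices.

*Construction.* The items are the pairs $(v,\sigma)$ of a left vertex and a label. A base chooses one label for each left vertex. Generate a random set $U$ as follows. Choose a uniform right vertex and $\beta$ independent uniform edges $e_1,\dots,e_\beta$ at it, with left ends $v_1,\dots,v_\beta$. Choose a uniform map $\varphi:\Sigma'\to\{1,\dots,\beta\}$, and put
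$$U=\{(v_j,\sigma):\ 1\le j\le\beta,\ \varphi(\pi_{e_j}(\sigma))=j\}.$$
Define $F(X)=\beta k\Pr[X\cap U\ne\emptyset]$. For fixed $\beta$, this coverage function has polynomial size. By biregularity, an item lies in $U$ with probability at most $\beta\cdot\frac1k\cdot\frac1\beta$. Hence $F(\{i\})\le\beta$.

*Completeness.* Suppose that the value is $1$, and let $X$ be the left part of a satisfying labeling. Its $\beta$ projected labels all equal one label $\sigma'$, and $X$ meets $U$ at the index $j=\varphi(\sigma')$. Thus $\log\mathcal Z\ge F(X)=\beta k$.

*Soundness.* Suppose that the value is at most $\delta$, and fix a base $X$. Label each right vertex by projecting the label of $X$ along a random incident edge. The expected fraction of satisfied edges equals the probability that the projections along $e_1$ and $e_2$ agree, so this probability is at most $\delta$.

All $\beta$ projections are therefore distinct with probability at least $1-\beta^2\delta=1-1/\beta$. Given this event, $X$ misses $U$ with probability $(1-1/\beta)^\beta\ge(1-1/\beta)/e$. It follows that
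$$F(X)\le\beta k\big(1-(1-1/\beta)^2/e\big)\le\beta k\,(c+1/\beta).$$
There are $|\Sigma|^k\le\beta^{3C_0k}$ bases, so
$$\log\mathcal Z\le\beta k\Big(c+\frac{1+3C_0\log\beta}{\beta}\Big).$$
For $C=3C_0+1$ and $\beta\ge3$, an estimate as in the theorem distinguishes the two cases. ∎
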